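# Constant-Stepsize Photovoltaic Inverter Controllers: When AC Optimal Power Flow Solutions Are Reached Exponentially Fast

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with feedback controllers that steer photovoltaic (PV) inverters to the solution of a convex relaxation of the AC optimal power flow (OPF) problem. The dual subgradient controller of Dall'Anese, Dhople, and Giannakis was analyzed for vanishing stepsizes, under a hypothesis on its own trajectories. Both requirements are removed here for inverters with exponentially stable Lipschitz dynamics and strongly convex costs. The problem data are constant, delays are bounded, and sampling intervals are bounded away from zero. First, a quadratic term is moved from the inverter costs to the operator's cost. An explicit constant stepsize that involves no network data then gives exact global convergence for every feasible problem, and exponential convergence for almost every feasible load vector. Second, the unmodified controller converges exponentially for small constant stepsizes if the dual gap has two-sided quadratic growth about a compact set of multipliers. For compact multiplier sets, this growth is also necessary for exponential stability. Third, for AC OPF with standard costs and a constraint qualification, the growth follows if every optimal multiplier has a dual certificate of corank one. Both controllers then reach the global solution of the nonconvex problem exponentially fast.

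**Index Terms.** Distribution systems, photovoltaic inverter control, feedback optimization, optimal power flow, semidefinite relaxation.

## I. Introduction

Inverters in distribution feeders can adjust their real and reactive powers much faster than network-wide setpoints are normally computed. The controller proposed in [1], [2] narrows this gap by running a dual subgradient method in closed loop. Each inverter integrates a measured power mismatch, while the distribution system operator (DSO) solves a semidefinite program (SDP) at a slower pace. Theorem 1 of [1] asserts that the outputs converge to the solution of the relaxed OPF problem.

That theorem gives no rate. Its stepsizes are square-summable, so the controller slows down indefinitely and has to be restarted when the operating conditions change. It also presumes that the tracking error of the inverters is bounded by a multiple of the latest multiplier increment [1, Assumption 4]. This is a property of the closed-loop trajectory, and it is not derived from the inverter model.

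Subsequent works obtained constant stepsizes by linearizing the power flow equations, together with either a regularization that displaces the optimizer [3] or conditions on the tracking errors [4]. For the nonconvex model, convergence to first-order points [5] and local linear convergence under a Polyak–Łojasiewicz hypothesis [6] are available when device dynamics are neglected. General dynamical plants are treated in [7], [8]. The closest general result is [9, Theorem 2], which gives linear convergence when the slow iteration is Lipschitz, averaged, and metrically subregular. Its gain bound deteriorates with the subregularity modulus. Gain restrictions can be lifted under a dominance condition [10], or with a model of a linear plant [11]. These hypotheses are not at hand for the controller of [1], whose DSO response may be discontinuous in the multipliers.

Distinct from these efforts, this paper keeps the SDP model and the message exchanges of [1], and introduces no bias. Under Assumptions 1–3 below (stable inverters, a feasible convex problem with strongly convex inverter costs, and bounded delays), the following is shown.

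*i)* After a quadratic term is transferred between the two subproblems, an explicit constant stepsize yields exact convergence, even if no optimal multiplier exists. Convergence is exponential for almost every feasible load vector (Theorem 1 and Proposition 1).

*ii)* Without the transfer, and for a compact set of multipliers, two-sided quadratic growth of the dual gap characterizes exponential stability. The dual function need not be differentiable (Theorem 2).

*iii)* For AC OPF under Assumption 4, this growth follows from the rank condition that Lavaei and Low [12] use to certify exactness, imposed at each optimal multiplier (Theorem 3). The condition is also necessary for the unmodified controller on radial feeders with an inverter at every node and a linear, line-supported network cost (Proposition 3).

To the best of the author's knowledge, *iii)* is the first guarantee of global exponential convergence to a global AC OPF solution with inverter dynamics and delayed DSO updates in the loop.

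Several ingredients are borrowed. Moving quadratic terms between summands is a known device in operator splitting; see, e.g., [13]. Inequality (13) and the static analysis of functions with a quadratic upper bound are found in [14]. Generic quadratic growth is studied in [15]. The link between strict complementarity, quadratic growth, and linear convergence of SDP solvers appears in [16], [17].

Section II states the problem, and Section III presents the controller and its convergence properties. Section IV specializes them to the AC OPF problem. Section V gives two analytical test cases, and Section VI concludes. Proofs are collected in the Appendix.

## II. Problem Formulation

*Notation.* The Euclidean or Frobenius norm is $\|\cdot\|$. Superscripts $\mathsf T$, $*$, and $\mathsf H$ denote transposition, conjugation, and conjugate transposition. Symbols without a node index stack the corresponding quantities of all inverters.

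### A. General problem setup

Consider the systems

$$\dot x_i=f_i(x_i,d_i,u_i),\qquad y_i=r_i(x_i,d_i),\qquad i\in\mathcal N_D, \tag{1}$$

with references $u_i\in\mathcal Y_i$, outputs $y_i$, and constant exogenous inputs $d_i$.

**Assumption 1.** There are constants $\ell,\tau>0$ and $C_0\ge1$, sets $\mathcal X_i$ containing the initial states, and maps $\bar x_i:\mathcal Y_i\to\mathcal X_i$ such that:

(a) under piecewise-constant references in $\mathcal Y_i$, solutions starting in $\mathcal X_i$ exist for all time and stay there;

(b) on these sets $f_i$, $r_i$, and $\bar x_i$ are $\ell$-Lipschitz in $x_i$ and in $u_i$, and $r_i(\bar x_i(u_i),d_i)=u_i$;

(c) under a constant reference, $\|x_i(t)-\bar x_i(u_i)\|\le C_0e^{-t/\tau}\|x_i(0)-\bar x_i(u_i)\|$.

With $G(u):=\sum_iG_i(u_i)$ and $\mathcal Y:=\prod_i\mathcal Y_i$, the desired outputs are defined by

$$\text{(P1)}\qquad \min_{V\in\mathcal V,\ u\in\mathcal Y}\ H(V)+G(u)\quad\text{subject to}\quad h(V)-u+d=0. \tag{2}$$

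**Assumption 2.** The set $\mathcal V$ of positive semidefinite matrices and the sets $\mathcal Y_i$ are convex and compact. The map $h$ is affine, $H$ is convex and continuous, and each $G_i$ is continuous and $m$-strongly convex, with $m>0$. Problem (P1) is feasible.

Let $p^{\rm opt}$ be the optimal cost, and fix a solution $(V^{\rm opt},u^{\rm opt})$. Strong convexity makes $u^{\rm opt}$ and $h^{\rm opt}:=u^{\rm opt}-d$ unique.

### B. PV-inverter output regulation to OPF solutions

*Network.* Consider a connected network with nodes $0,\dots,N$ and admittance matrix $Y$, whose off-diagonal entries are nonzero exactly on the lines. The substation voltage $v_0>0$ is fixed. The other nodes are split into inverter nodes $\mathcal N_D$ and remaining nodes $\mathcal N_O$. Vectors $y_i$ and $d_n$ hold the real and reactive outputs and loads.

*SDP relaxation.* For Hermitian $V$, let $h_n(V)\in\mathbb R^2$ hold the real and imaginary parts of $\sum_lY_{nl}^*V_{nl}$. These are the power injections when $V=vv^{\mathsf H}$. The map $h$ stacks $h_i$ for $i\in\mathcal N_D$. With $v_{\min}>0$, set

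$$\mathcal V:=\{V\succeq0:\ V_{00}=v_0^2,\ \ v_{\min}^2\le V_{nn}\le v_{\max}^2\ (n\ge1),\ \ h_n(V)=-d_n\ (n\in\mathcal N_O)\}.$$

The nonconvex AC OPF problem is (P1) with the added constraint $\operatorname{rank}V=1$.

## III. Feedback Controller

### A. Primer on the dual function

For $0\le\beta<m$, define

$$\mathcal L_\beta(V,u,\lambda):=H(V)+\tfrac\beta2\|h(V)\|^2+G(u)-\tfrac\beta2\|u-d\|^2+\lambda^{\mathsf T}(h(V)-u+d). \tag{3}$$

The two quadratic terms cancel at feasible points, so (3) is a Lagrangian of (P1) for every $\beta$. Let $q_\beta(\lambda):=\min_{\mathcal V\times\mathcal Y}\mathcal L_\beta$, and let $\Gamma_\beta:=p^{\rm opt}-q_\beta\ge0$ be the dual gap. Write $\Gamma:=\Gamma_0$.

The set of optimal multipliers is $\Lambda:=\{\lambda:\Gamma(\lambda)=0\}$, and $\delta(\lambda)$ is the distance from $\lambda$ to $\Lambda$. With $\psi(x):=\min\{x,x^2\}$, two growth conditions will be used.

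**(G)** $\Lambda$ is nonempty and compact, and $\Gamma(\lambda)\ge\mu\,\psi(\delta(\lambda))$ for some $\mu>0$ and all $\lambda$.

**(S)** $\Gamma(\lambda)\le\frac L2\delta(\lambda)^2$ for some $L>0$ and all $\lambda$.

Since $\Gamma$ is convex, it suffices to check the inequality in (G) near $\Lambda$. The first condition is generic.

**Proposition 1.** *Fix all data of (P1) other than $d$, as in Assumption 2. For Lebesgue-almost every $d$ that makes (P1) feasible, $\Lambda$ is a single point and (G) holds.*

*Proof.* See Appendix D. □

### B. Controller synthesis

The outputs are sampled at instants $t_k$, giving $y[k]:=y(t_k)$. The controller is

$$\lambda[k+1]=\lambda[k]+\alpha_kw[k],\qquad w[k]:=h(V[k])-y[k]+d, \tag{4a}$$

$$u_i[k]=\arg\min_{u_i\in\mathcal Y_i}\ G_i(u_i)-\tfrac\beta2\|u_i-d_i\|^2-\lambda_i[k]^{\mathsf T}u_i, \tag{4b}$$

$$V[k]\in\arg\min_{V\in\mathcal V}\ H(V)+\tfrac\beta2\|h(V)\|^2+\lambda[c(k)]^{\mathsf T}h(V). \tag{4c}$$

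Reference $u[k]$ is applied over $(t_{k-1},t_k]$. Index $c(k)$ identifies the multipliers on which the current DSO solution is based.

**Assumption 3.** For some $\Delta>0$ and $M\in\mathbb N$, it holds that $t_{k+1}-t_k\ge\Delta$ and $\max\{0,k-M+1\}\le c(k)\le k$.

The controller of [1] is the case $\beta=0$ and $c(k)=M\lfloor k/M\rfloor$. The first lemma bounds the effects of the dynamics and of the delay by one scalar sequence.

**Lemma 1.** *Under Assumptions 1–3, there are $K,T_p\ge1$, depending only on $\ell,C_0,\tau,\Delta$, with the following property. Let $T:=\max\{2,M,T_p\}$, and define*

$$s_{k+1}:=(1-1/T)\,s_k+\|\lambda[k+1]-\lambda[k]\|,$$

*where $s_0$ is large enough for the given initial conditions. Then, for $k\ge1$ and $t\in(t_{k-1},t_k]$,*

$$\|y(t)-u[k]\|\le\frac{K s_k}{m-\beta},\qquad\|\lambda[k]-\lambda[c(k)]\|\le3s_k. \tag{5}$$

*Proof.* See Appendix A. □

Let $\hat u(\lambda)$ be the minimizer in (4b) for a multiplier $\lambda$. Let $\hat h(\lambda)$ be the value of $h$ at a minimizer in (4c).

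**Lemma 2.** *Under Assumption 2, $\inf\Gamma_\beta=0$, the zero set of $\Gamma_\beta$ is $\Lambda-\beta h^{\rm opt}$, and $\hat u$ is $1/(m-\beta)$-Lipschitz. If $\beta>0$, then $\hat h$ is single-valued and $1/\beta$-Lipschitz, $\nabla q_\beta=\hat h-\hat u+d$, and*

$$\tfrac\beta2\|\hat h(\lambda)-h^{\rm opt}\|^2+\tfrac{m-\beta}2\|\hat u(\lambda)-u^{\rm opt}\|^2\le\Gamma_\beta(\lambda). \tag{6}$$

*Proof.* See Appendix B. □

Performance is measured by

$$\epsilon_k:=\sup_{t\in(t_{k-1},t_k]}\|y(t)-u^{\rm opt}\|+\|u[k]-u^{\rm opt}\|+\|h(V[k])-h^{\rm opt}\|. \tag{7}$$

Stepsizes are positive, and $\sigma_k:=\sum_{j<k}\alpha_j$. Thus $\sigma_k=\alpha k$ for a constant stepsize $\alpha$. Constants implied by $O(\cdot)$ may depend on the problem and on the trajectory.

**Theorem 1.** *Let Assumptions 1–3 hold and $0<\beta<m$. Suppose that $\sigma_k\to\infty$ and that, for all large $k$,*

$$\alpha_k\le\frac1{2\kappa T},\qquad\kappa:=\frac3\beta+\frac K{m-\beta}. \tag{8}$$

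*Then the following hold for every $\lambda[0]$ and all initial states $x_i(t_0)\in\mathcal X_i$.*

*(i) $\epsilon_k\to0$. In particular, $y(t)\to u^{\rm opt}$ as $t\to\infty$.*

*(ii) If $\Lambda$ is nonempty and bounded, then $\epsilon_k=O(\sigma_k^{-1/2})$ and $\delta(\lambda[k]+\beta h^{\rm opt})\to0$. Moreover, every limit point of $V[k]$ is optimal.*

*(iii) If (G) holds, then $\epsilon_k=O(e^{-\varrho\sigma_k})$ with $\varrho:=\mu/(16+8m\mu)$, and $\lambda[k]+\beta h^{\rm opt}$ converges to a point of $\Lambda$ at the same rate.*

*Proof.* See Appendix C. □

The bound (8) does not involve $H$, $\mathcal V$, $\mu$, or the number of inverters. By Proposition 1, a constant stepsize satisfying (8) gives exponential convergence for almost every feasible load vector.

Consider next the unmodified controller. Call (4) with $\beta=0$, $y[k]=u[k]$, $c(k)=k$, and a constant stepsize the *ideal loop*. It is said to be *exponentially stable* if there are $C$ and $\rho<1$ such that, from every $\lambda[0]$ close enough to $\Lambda$, some choice of the minimizers in (4c) gives

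$$\delta(\lambda[k])+\|w[k]\|\le C\rho^k\delta(\lambda[0])\quad\text{for all }k.$$

**Theorem 2.** *Let Assumptions 1–3 hold and $\beta=0$.*

*(i) Suppose that (G) and (S) hold. Set $\kappa_0:=(3+K)/m$, $D:=14L+2\kappa_0^2/\mu$, and $\bar g:=\max_{\mathcal V\times\mathcal Y}\|h(V)-u+d\|$. Suppose that $\sigma_k\to\infty$ and that, for all large $k$,*

$$\alpha_k\le\bar\alpha:=\frac1T\min\Big\{\frac1{6\sqrt{DL}},\ \frac{\mu}{17\,\bar g\,\kappa_0}\Big\}. \tag{9}$$

*Then, for all initial conditions as in Theorem 1 and every choice of minimizers, $\epsilon_k=O(e^{-\mu\sigma_k/8})$. Moreover, $\lambda[k]$ converges to a point of $\Lambda$ at the same rate.*

*(ii) Suppose that $\Lambda$ is nonempty and compact. The ideal loop is exponentially stable for some stepsize if and only if (G) and (S) hold.*

*Proof.* See Appendix E. □

*Remark (relation to [1]).* The stepsizes of [1] are admissible in both theorems. The proofs use the dynamics only through the first bound in (5). The trajectory hypothesis of [1] bounds $\|y[k]-u[k]\|$ by a multiple of $\|\lambda[k]-\lambda[k-1]\|\le s_k$. It may therefore replace Assumption 1, with conclusions at the sampling instants.

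Non-vanishing stepsizes are essential for the rate. Under (S), inequality (13) gives $\delta(\lambda[k+1])\ge(1-2L\alpha_k)\delta(\lambda[k])$ even without dynamics or delays. Thus $\alpha_k\to0$ rules out exponential convergence, unless $\Lambda$ is hit in finitely many steps.

## IV. Application to the AC OPF Problem

Steps (4a)–(4b) are local to each inverter, and (4c) is solved by the DSO. The messages are $\lambda_i$ and $h_i(V)$, as in [1], and the DSO does not need the loads at inverter nodes. With a constant stepsize there is no stepsize sequence to restart.

It remains to verify (G) and (S) for the model of Section II-B.

**Assumption 4.** (a) $H$ is convex with Lipschitz gradient on the Hermitian matrices. Each $G_i$ is the sum of a convex function with Lipschitz gradient and a maximum of finitely many affine functions. Each $\mathcal Y_i$ is the intersection of a polyhedron with a closed disc centered at the origin.

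(b) Problem (P1) stays feasible under all sufficiently small independent changes of the loads, of $v_0$, and of the voltage limits at each node.

Part (a) covers the operating regions of [1] and the costs used in its tests. Part (b) is a standard constraint qualification.

Write the affine constraints defining $\mathcal V$ as $b_l(V)=0$ or $b_l(V)\le0$. Let $\mathcal K$ be the cone of vectors $\nu$ that are nonnegative on the inequality indices. Let $\hat G$ equal $G$ on $\mathcal Y$ and $+\infty$ elsewhere. Define $Z(\lambda,\nu)$ as the gradient of $H+\lambda^{\mathsf T}h+\nu^{\mathsf T}b$ at $V^{\rm opt}$. The pair $(\lambda,\nu)$ is a *certificate* if $Z(\lambda,\nu)\succeq0$ and

$$\nu\in\mathcal K,\quad\nu^{\mathsf T}b(V^{\rm opt})=0,\quad\lambda\in\partial\hat G(u^{\rm opt}),\quad Z(\lambda,\nu)V^{\rm opt}=0. \tag{10}$$

The exactness condition of [12] takes the following form.

**(C)** Every $\lambda\in\Lambda$ belongs to a certificate with $\operatorname{rank}Z(\lambda,\nu)=N$.

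**Theorem 3.** *For the model of Section II-B, let Assumptions 2 and 4 and condition (C) hold. Then (P1) has a unique solution. It has rank one and solves the nonconvex AC OPF problem globally. Conditions (G) and (S) hold. Under the remaining hypotheses of Theorem 1 or of Theorem 2(i), $V[k]$ converges to $V^{\rm opt}$ at the rate given for $\epsilon_k$ in Theorem 1(iii) or Theorem 2(i), respectively.*

*Proof.* See Appendix F. □

Neither linear independence of the active constraints nor strict complementarity of the voltage and inverter limits is required.

Corank-one certificates are known to make exactness stable under perturbations, given suitable regularity [18]. The next result goes in the opposite direction. It applies when the multiplier is unique, as presumed in [1].

**Proposition 2.** *Let Assumptions 2 and 4 hold, and let $\Lambda$ be a single point. Suppose that the nonconvex problem has a unique solution $(vv^{\mathsf H},u^{\rm opt})$, at which the power-flow Jacobian is nonsingular. Suppose also that the nonconvex problem and (P1) have equal optimal costs whenever $H(V)$ is replaced by $H(V)+\operatorname{Tr}(EV)$, with $E$ Hermitian and sufficiently small. Then (C) holds.*

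**Proposition 3.** *Let Assumptions 2 and 4 hold. Suppose that the network is radial, $\mathcal N_O=\emptyset$, and $H(V)=\operatorname{Tr}(EV)$, where the Hermitian matrix $E$ is supported on the diagonal and the lines. The following are equivalent:*

*(a) the ideal loop is exponentially stable for some stepsize;*

*(b) condition (C) holds;*

*(c) for every $\lambda\in\Lambda$, the gradient of $H+\lambda^{\mathsf T}h$ has a nonzero entry on every line.*

*Proof of both propositions.* See Appendix G. □

Power losses and the power drawn at the substation are costs of this form. On such feeders, no constant stepsize makes the ideal loop exponentially stable if the relaxation is inexact. Theorem 1 still applies in that case, with the solution of the relaxed problem as the limit.

## V. Analytical Test Cases

*First-order inverters.* Let $\tau\dot y_i=u_i-y_i$, as in the tests of [1]. For $t\in(t_{k-1},t_k]$,

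$$y(t)-u[k]=e^{-(t-t_{k-1})/\tau}(y[k-1]-u[k]).$$

Hence (5) holds with $K=1$ and $T_p=1/(1-e^{-\Delta/\tau})$. Those tests use $\Delta=\tau$ and $M=2$, so $T=2$. With $\beta=m/2$, condition (8) reads $\alpha\le m/32$, for every feeder and any number of inverters.

*Dependence on the delay.* Take one scalar first-order system with $\mathcal Y=\{0\}$, $y(t_0)=0$, and $\Delta=\tau$. Let $\mathcal V=[0,2]$, $h(V)=V-1$, $H=0$, $d=0$, and $\beta\le m/2$. Let $c(k)=M\lfloor k/M\rfloor$ with $M\ge2$.

Condition (8) admits every $\alpha\le\beta/(8M)$. If instead $\alpha\ge2\beta/M$ and $\lambda[0]=\alpha M/2$, then $h(V[k])$ switches between $-1$ and $1$ every $M$ steps, and $\epsilon_k\not\to0$. In this example, (8) is within a factor of 16 of the best possible bound.

## VI. Concluding Remarks and Future Work

This paper established exact convergence with constant stepsizes for a dual feedback controller with exponentially stable inverters, strongly convex inverter costs, and bounded delays. Conditions for an exponential rate were given. For the AC OPF problem, the rank condition that certifies exactness also supplies the curvature that the unmodified controller needs. Tracking of time-varying data, and convergence to the nonconvex optimum when the relaxation is inexact, are not addressed here.

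## Appendix

Below, $C$ denotes a positive constant that may change from line to line. The following facts are used.

- *Minimax theorem* [19]. If a function is convex and continuous in one variable over a compact convex set, and affine in the other over a convex set, then minimum and supremum can be exchanged.
- *Alexandrov's theorem* [20]. A convex function has a second-order expansion at almost every interior point of its domain.
- *Hoffman's bound* [21]. The distance to a nonempty polyhedron is at most a constant times the total violation of its defining linear constraints.
- *Fact (F).* If two convex functions on a convex set have the same directional derivatives at a point, that point minimizes one if and only if it minimizes the other.

Convexity of the square also gives

$$s_{k+1}^2\le(1-1/T)s_k^2+T\alpha_k^2\|w[k]\|^2. \tag{11}$$

### A. Proof of Lemma 1

Fix an inverter and omit its index. Set $u(t_0):=u[0]$, $\eta(t):=\|x(t)-\bar x(u(t))\|$, and $T_0:=\tau\log(2C_0)$. Let $J(t',t)$ be the sum of $\|u[j+1]-u[j]\|$ over $t_j\in[t',t)$.

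For $0\le t-t'\le T_0$, compare $x$ with the solution that starts from $x(t')$ under the constant reference $u(t)$. By Grönwall's inequality, the two differ at time $t$ by at most $(e^{\ell T_0}-1)J(t',t)$. Assumption 1 then gives

$$\eta(t)\le C_0e^{-(t-t')/\tau}\eta(t')+C_1J(t',t),\qquad C_1:=C_0\ell+e^{\ell T_0}-1.$$

The coefficient of $\eta(t')$ is $1/2$ when $t-t'=T_0$. Stepping back from $t$ to $t_0$ in windows of length $T_0$ yields

$$\eta(t)\le2C_0\,2^{-(t-t_0)/T_0}\eta(t_0)+2C_1\sum_{t_j<t}2^{-(t-t_j)/T_0}\|u[j+1]-u[j]\|.$$

For $t\in(t_{k-1},t_k]$, one has $t-t_j\ge(k-1-j)\Delta$ and $\|y(t)-u[k]\|\le\ell\eta(t)$. Set $K:=\max\{1,2\ell C_1\}$ and $T_p:=1/(1-2^{-\Delta/T_0})$. Minkowski's inequality gives the same bound for the stacked vectors. Since $\hat u$ is $1/(m-\beta)$-Lipschitz (Lemma 2), the first bound in (5) follows, with the initial term absorbed in $s_0$.

Each increment of $\lambda$ between $c(k)$ and $k$ enters $s_k$ with weight at least $(1-1/T)^{T-1}\ge1/e$. This gives the second bound. □

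### B. Proof of Lemma 2

The minimax theorem gives $\sup q_\beta=p^{\rm opt}$. Expanding the squares shows that

$$\mathcal L_\beta(V,u,\lambda-\beta h^{\rm opt})=\mathcal L_0(V,u,\lambda)+\tfrac\beta2\big(\|h(V)-h^{\rm opt}\|^2-\|u-u^{\rm opt}\|^2\big).$$

A multiplier is a zero of $\Gamma_\beta$ exactly when $(V^{\rm opt},u^{\rm opt})$ minimizes $\mathcal L_\beta$ at that multiplier. Fact (F) therefore identifies the zero set.

By (F), a minimizer $\hat V$ in (4c) for the multiplier $\lambda$ also minimizes $H+(\lambda+\beta h(\hat V))^{\mathsf T}h$. Hence the objective of (4c) at any $V$ exceeds its minimum by at least $\frac\beta2\|h(V)-h(\hat V)\|^2$. Likewise, the total objective of (4b) exceeds its minimum by at least $\frac{m-\beta}2\|u-\hat u\|^2$.

Adding these inequalities for two multipliers gives the Lipschitz bounds. Evaluating them at $(V^{\rm opt},u^{\rm opt})$ gives (6). For $\beta>0$, the map $\hat h-\hat u+d$ is a continuous selection of supergradients of $q_\beta$, so it is the gradient. □

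### C. Proof of Theorem 1

Only indices for which (8) holds are considered. Let $g[k]:=\nabla q_\beta(\lambda[k])$ and $\Gamma_k:=\Gamma_\beta(\lambda[k])$. By Lemmas 1 and 2, $\nabla q_\beta$ is $\kappa$-Lipschitz and $\|w[k]-g[k]\|\le\kappa s_k$. The descent inequality and the identity $2g^{\mathsf T}w=\|g\|^2+\|w\|^2-\|w-g\|^2$ give

$$\Gamma_{k+1}\le\Gamma_k-\tfrac{\alpha_k}2\|g[k]\|^2-\tfrac{\alpha_k}2(1-\kappa\alpha_k)\|w[k]\|^2+\tfrac{\alpha_k}2\kappa^2s_k^2.$$

Let $U_k:=\Gamma_k+\frac\kappa2s_k^2$. Add $\kappa/2$ times (11), and use $\kappa T\alpha_k\le1/2$ and $T\ge2$, to obtain

$$U_{k+1}\le U_k-\tfrac{\alpha_k}2\|g[k]\|^2-\tfrac{\alpha_k}8\|w[k]\|^2-\tfrac{\kappa}{4T}s_k^2. \tag{12}$$

The last term subtracted is at least $\kappa\alpha_k\cdot\frac\kappa2s_k^2$. Also, (5) and (6) imply $\epsilon_k\le C\sqrt{U_k}$.

*Claim (i).* By (12), $U_k$ decreases to some $U_\infty\ge0$, and $s_k\to0$. The series $\sum\alpha_k\|g[k]\|^2$ and $\sum\alpha_k\|w[k]\|^2$ converge.

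Suppose that $U_\infty>0$, and pick $\lambda'$ with $\Gamma_\beta(\lambda')\le U_\infty/2$. Convexity gives $\|g[k]\|\,\|\lambda[k]-\lambda'\|\ge U_\infty/4$ for large $k$. The Cauchy–Schwarz inequality applied to (4a) gives $\|\lambda[k]-\lambda'\|^2\le C(1+\sigma_k)$. Hence $\sum\alpha_k/(1+\sigma_k)<\infty$. This is impossible, because each term is at least $\log\frac{1+\sigma_{k+1}}{1+\sigma_k}$ and $\sigma_k\to\infty$. Thus $U_k\to0$.

*Claim (ii).* The convex function $\Gamma_\beta$ has a nonempty compact zero set, and hence bounded sublevel sets. So $\lambda[k]$ is bounded and approaches this set, and convexity gives $\Gamma_k\le C\|g[k]\|$. Since $s_k$ is bounded, (12) yields $U_{k+1}\le U_k-\alpha_kU_k^2/C$. Unless $U_k$ reaches zero, it follows that $1/U_{k+1}\ge1/U_k+\alpha_k/C$. Therefore $U_k=O(1/\sigma_k)$.

A limit point $\bar V$ of $V[k]$ minimizes (4c) for some multiplier in $\Lambda-\beta h^{\rm opt}$, and so does $V^{\rm opt}$. Since $h(\bar V)=h^{\rm opt}$, one has $H(\bar V)=H(V^{\rm opt})$.

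*Claim (iii).* Take any $\lambda$ for which $g:=\nabla q_\beta(\lambda)$ satisfies $\|g\|<\mu/2$. Put $\lambda':=\lambda+\beta\hat h(\lambda)$, and let $u'$ minimize $G(u)-\lambda'^{\mathsf T}u$ over $\mathcal Y$.

By (F), the DSO solution for $\lambda$ minimizes $H+\lambda'^{\mathsf T}h$, while $\hat u(\lambda)$ minimizes $G(u)-(\lambda'-\beta g)^{\mathsf T}u$. Hence $\|u'-\hat u(\lambda)\|\le(\beta/m)\|g\|$. Consequently, $g':=\hat h(\lambda)-u'+d$ is a supergradient of $q_0$ at $\lambda'$, and $\|g'\|\le2\|g\|$.

Condition (G) and the bound $\Gamma(\lambda')\le\|g'\|\delta(\lambda')$ give $\delta(\lambda')\le2\|g\|/\mu$. Furthermore,

$$\|\hat h(\lambda)-h^{\rm opt}\|=\|g'+u'-u^{\rm opt}\|\le2\|g\|+\delta(\lambda')/m.$$

Therefore

$$\delta(\lambda+\beta h^{\rm opt})\le\delta(\lambda')+\beta\|\hat h(\lambda)-h^{\rm opt}\|\le(4/\mu+2m)\|g\|,$$

and convexity gives $\Gamma_\beta(\lambda)\le(4/\mu+2m)\|g\|^2$.

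By claim (i) and (6), $g[k]\to0$, so this bound applies for large $k$. Since $\kappa\ge3/m\ge2\varrho$, (12) gives $U_{k+1}\le(1-2\varrho\alpha_k)U_k$. This proves the rate for $\epsilon_k$.

Finally, $\|w[k]\|\le\epsilon_k$, and bounded stepsizes satisfy $\sum_{j\ge k}\alpha_je^{-\varrho\sigma_j}=O(e^{-\varrho\sigma_k})$. Thus $\lambda[k]$ converges at the same rate. □

### D. Proof of Proposition 1

The optimal cost $p(d)$ is convex in $d$, and the boundary of its domain has measure zero. By Alexandrov's theorem, at almost every $d$ in the domain there are $\lambda^\circ=\nabla p(d)$ and $C$ such that, for small $\xi$,

$$p(d+\xi)\le p(d)+\lambda^{\circ\mathsf T}\xi+C\|\xi\|^2.$$

Since $q_0(\lambda)=\min_\xi\{p(d+\xi)-\lambda^{\mathsf T}\xi\}$, one has $\Gamma(\lambda^\circ)=0$. Choosing $\xi=(\lambda-\lambda^\circ)/(2C)$ gives $\Gamma(\lambda)\ge\|\lambda-\lambda^\circ\|^2/(4C)$ for $\lambda$ near $\lambda^\circ$. Convexity completes the proof. □

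### E. Proof of Theorem 2

Suppose that (S) holds. Let $g$ be a supergradient of $q_0$ at $\lambda$, and let $\pi\in\Lambda$. For every $\lambda'$,

$$\Gamma(\lambda)-g^{\mathsf T}(\lambda'-\lambda)\le\Gamma(\lambda')\le\tfrac L2\|\lambda'-\pi\|^2.$$

Taking $\lambda'=\pi-g/L$ gives, as in [14, Theorem 2.6],

$$g^{\mathsf T}(\lambda-\pi)\le-\Gamma(\lambda)-\frac{\|g\|^2}{2L}. \tag{13}$$

In particular, $\|g\|\le2L\delta(\lambda)$.

*Claim (i).* Conditions (G) and (S) imply $\mu\le L/2$. The vector $g[k]:=h(V[k])-u[c(k)]+d$ is a supergradient of $q_0$ at $\lambda[c(k)]$. By (5), $\|w[k]-g[k]\|\le\kappa_0s_k$.

Condition (9) gives $\bar\alpha\kappa_0T\le1/12$. Hence $s_{k+1}\le(1-\frac1{2T})s_k+\bar\alpha\bar g$ for large $k$, and $\limsup\kappa_0s_k\le2\mu/17$. From now on, $k$ is so large that (9) holds and $\kappa_0s_k\le\mu/8$.

Let $\delta_k:=\delta(\lambda[k])$, and let $\pi_k$ be the projection of $\lambda[k]$ onto $\Lambda$. By (13) and (5),

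$$w[k]^{\mathsf T}(\lambda[k]-\pi_k)\le-\Gamma(\lambda[c(k)])-\frac{\|g[k]\|^2}{2L}+3s_k\|g[k]\|+\kappa_0s_k\delta_k.$$

The terms on the right are bounded as follows.

- Since $\psi(a+b)\le4\psi(a)+4b^2$, condition (G) gives $\Gamma(\lambda[c(k)])\ge\frac\mu4\psi(\delta_k)-9\mu s_k^2$.
- Young's inequality gives $3s_k\|g[k]\|\le\|g[k]\|^2/(4L)+9Ls_k^2$.
- One has $\kappa_0s_k\delta_k\le\frac\mu8\psi(\delta_k)+2\kappa_0^2s_k^2/\mu$. This follows from Young's inequality if $\delta_k\le1$, and from $\kappa_0s_k\le\mu/8$ otherwise.

Since $\delta_{k+1}\le\|\lambda[k+1]-\pi_k\|$, these bounds yield

$$\delta_{k+1}^2\le\delta_k^2-\frac{\alpha_k\mu}4\psi(\delta_k)-\frac{\alpha_k}{2L}\|g[k]\|^2+2\alpha_kDs_k^2+\alpha_k^2\|w[k]\|^2.$$

Set $\gamma:=4\bar\alpha DT$ and $U_k:=\delta_k^2+\gamma s_k^2$. Condition (9) gives $(1+\gamma T)\bar\alpha\le1/(4L)$. Also, $\|w[k]\|^2\le2\|g[k]\|^2+2\kappa_0^2s_k^2$ and $\kappa_0^2\le LD/4$. Therefore

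$$(1+\gamma T)\alpha_k^2\|w[k]\|^2\le\frac{\alpha_k}{2L}\|g[k]\|^2+\frac{\alpha_kD}8s_k^2.$$

Adding $\gamma$ times (11), and using $\alpha_k\mu T\le1$, one obtains

$$U_{k+1}\le U_k-\frac{\alpha_k\mu}4\psi(\delta_k)-\bar\alpha Ds_k^2\le U_k-\frac{\alpha_k\mu}4\big(\psi(\delta_k)+\gamma s_k^2\big).$$

The last bracket equals $U_k$ if $\delta_k\le1$, and exceeds $1$ otherwise. Since $\sigma_k\to\infty$, eventually $U_k\le1$. From then on, $U_{k+1}\le(1-\alpha_k\mu/4)U_k$.

Finally, $\|u[k]-u^{\rm opt}\|\le\delta_k/m$ and $\|g[k]\|\le2L(\delta_k+3s_k)$. Together with (5), these give $\epsilon_k\le C(\delta_k+s_k)=O(e^{-\mu\sigma_k/8})$. Convergence of $\lambda[k]$ follows as in Appendix C.

*Claim (ii).* In the ideal loop, $w[k]$ is a supergradient at $\lambda[k]$. If (G) and (S) hold, $\alpha\le1/(2L)$, and $\delta_k\le1$, then (13) gives $\delta_{k+1}^2\le(1-2\alpha\mu)\delta_k^2$ and $\|w[k]\|\le2L\delta_k$. This is exponential stability.

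Conversely, suppose that the ideal loop is exponentially stable. Near $\Lambda$, one has $\Gamma(\lambda[0])\le\|w[0]\|\delta_0\le C\delta_0^2$. Everywhere, $\Gamma\le\bar g\delta$. Hence (S) holds for some $L$.

To prove (G), take $\bar\lambda$ near $\Lambda$, with projection $\pi$. Start a trajectory obeying the stability bound at $\lambda[0]=(\bar\lambda+\pi)/2$, and write $a_k:=\|\lambda[k]-\lambda[0]\|$. Concavity gives $w[k]^{\mathsf T}(\lambda[k]-\bar\lambda)\le\Gamma(\bar\lambda)$. Since

$$\pi-\lambda[k]=(\lambda[k]-\bar\lambda)+2(\lambda[0]-\lambda[k]),$$

inequality (13) implies $\|w[k]\|^2/(2L)\le\Gamma(\bar\lambda)+2a_k\|w[k]\|$. Hence

$$a_{k+1}\le(1+4L\alpha)a_k+\alpha\sqrt{2L\Gamma(\bar\lambda)},\qquad a_0=0.$$

Stability provides an $n$, independent of $\bar\lambda$, with $\delta_n\le\delta_0/2$. Then $\delta(\bar\lambda)/4\le a_n\le C\sqrt{\Gamma(\bar\lambda)}$, which proves (G). □

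### F. Proof of Theorem 3

*Step 1: multipliers and certificates.* This step does not use (C). Choose $R$ larger than the trace of every matrix that is feasible under the small perturbations of Assumption 4(b). Let $\mathcal W:=\{V\succeq0:\operatorname{Tr}V\le R\}$, and define

$$\tilde q(\lambda,\nu):=\min_{\mathcal W\times\mathcal Y}\ \mathcal L_0(V,u,\lambda)+\nu^{\mathsf T}b(V).$$

The minimax theorem gives $q_0(\lambda)=\sup_{\nu\in\mathcal K}\tilde q(\lambda,\nu)$. Perturb the right-hand sides of the constraints by $-\varepsilon(\lambda,\nu)/\|(\lambda,\nu)\|$, with $\varepsilon>0$ small and fixed. Evaluating at a feasible point of the perturbed problem gives $\tilde q(\lambda,\nu)\le C-\varepsilon\|(\lambda,\nu)\|$.

Thus $\Lambda$ is nonempty and compact. The supremum over $\nu$ is attained, and the maximizers are bounded when $\lambda$ is bounded.

The equality $\tilde q(\lambda,\nu)=p^{\rm opt}$ holds exactly when $\nu^{\mathsf T}b(V^{\rm opt})=0$ and $(V^{\rm opt},u^{\rm opt})$ attains the minimum defining $\tilde q$. The trace bound is inactive at $V^{\rm opt}$, so these are the conditions for a certificate. Hence $\lambda\in\Lambda$ if and only if $\lambda$ belongs to a certificate.

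*Step 2: the inverters.* It is claimed that $\partial\hat G(u^{\rm opt})$ is a polyhedron and that, for $\lambda$ in a bounded set,

$$G(u^{\rm opt})-\lambda^{\mathsf T}u^{\rm opt}-\min_{u\in\mathcal Y}\{G(u)-\lambda^{\mathsf T}u\}\ge\operatorname{dist}\big(\lambda,\partial\hat G(u^{\rm opt})\big)^2/C. \tag{14}$$

By separability, it suffices to treat one inverter. Omit its index, and write $u^\circ$ for its optimal setpoint. If its region is a single point, the subdifferential is $\mathbb R^2$ and the claim is trivial.

Otherwise the region contains a point $u^\dagger$ interior to the disc, whose radius is denoted by $S$. By the sum rule [22, Theorem 23.8], $\partial\hat G(u^\circ)$ is the sum of $\partial G(u^\circ)$ and the normal cones of the polyhedron and of the disc. It is therefore a polyhedron.

Let $\lambda$ be at distance $a>0$ from this set, and let $\xi$ be the unit vector pointing from its projection to $\lambda$. The support function of $\partial\hat G(u^\circ)$ at $\xi$ equals $\lambda^{\mathsf T}\xi-a$. Hence $\xi$ lies in both tangent cones, and $G'(u^\circ;\xi)\le\lambda^{\mathsf T}\xi-a$.

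For $t>0$ below a threshold independent of $\xi$, the point $u^\circ+t\xi$ lies in the polyhedron and satisfies

$$\|u^\circ+t\xi\|^2\le S^2+t^2,\qquad G(u^\circ+t\xi)\le G(u^\circ)+tG'(u^\circ;\xi)+Ct^2.$$

Its convex combination with $u^\dagger$, with weight $t^2/(S^2-\|u^\dagger\|^2)$ on $u^\dagger$, lies in the region. At this point, $G(u)-\lambda^{\mathsf T}u$ is at most its value at $u^\circ$ minus $ta$ plus $Ct^2$. Since $a$ is bounded, $t$ can be taken to be a small fixed multiple of $a$. This proves (14).

*Step 3: structure of $\Lambda$.* By (C) and $V^{\rm opt}_{00}>0$, one has $V^{\rm opt}=vv^{\mathsf H}$, where the first entry of $v$ is taken to be $v_0$. Let $\mathcal P$ be the polyhedron defined by (10), without the requirement $Z\succeq0$. Its last condition is equivalent to $Z(\lambda,\nu)v=0$.

Let $(\lambda,\nu)\in\mathcal P$. Let $\pi$ be the projection of $\lambda$ onto $\Lambda$, and let $(\pi,\nu^\circ)$ be a certificate of rank $N$. On the segment joining these two pairs, $Z$ annihilates $v$. Near $(\pi,\nu^\circ)$, it is positive definite on $v^\perp$. So $\pi+t(\lambda-\pi)\in\Lambda$ for small $t>0$, which forces $\lambda=\pi$.

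Thus $\Lambda$ is the projection of $\mathcal P$ onto the $\lambda$ coordinates, and is a polytope. Take certificates of rank $N$ at its vertices, and form their convex combinations. This gives an $\omega>0$ such that every $\pi\in\Lambda$ has a certificate with $x^{\mathsf H}Zx\ge\omega\|x\|^2$ whenever the first entry of $x$ is zero.

*Step 4: condition (S).* Let $V=XX^{\mathsf H}\in\mathcal V$. Let $X_0$ be the product of $v/v_0$ with the first row of $X$. Since that row has norm $v_0$, one has $X_0X_0^{\mathsf H}=V^{\rm opt}$. Also, $ZX_0=0$, and the first row of $X-X_0$ vanishes. Therefore

$$\operatorname{Tr}(ZV)\ge\omega\|X-X_0\|^2,\qquad\|V-V^{\rm opt}\|\le2\sqrt R\,\|X-X_0\|.$$

Convexity of $H$ and (10) then give, for all $\pi\in\Lambda$,

$$H(V)-H(V^{\rm opt})+\pi^{\mathsf T}(h(V)-h^{\rm opt})\ge\operatorname{Tr}(ZV)\ge\frac\omega{4R}\|V-V^{\rm opt}\|^2. \tag{15}$$

In particular, $V^{\rm opt}$ is unique. Having rank one, it solves the nonconvex problem.

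Let $\|h\|$ be the operator norm of $h$. Use (15) at the projection of $\lambda$, together with the strong convexity of $G$, to obtain

$$\Gamma(\lambda)\le\max_{a,a'\ge0}\Big\{\delta(\lambda)(\|h\|a+a')-\frac{\omega a^2}{4R}-\frac{ma'^2}2\Big\}.$$

This is (S), with $L=2R\|h\|^2/\omega+1/m$.

*Step 5: condition (G).* Let $\delta(\lambda)\le1$, and let $\nu$ maximize $\tilde q(\lambda,\cdot)$ over $\mathcal K$. Such pairs form a bounded set. With $F:=H+\lambda^{\mathsf T}h+\nu^{\mathsf T}b$, the gap $\Gamma(\lambda)$ is the sum of three nonnegative terms:

- $F(V^{\rm opt})-\min_{\mathcal W}F$;
- the left-hand side of (14);
- $-\nu^{\mathsf T}b(V^{\rm opt})$.

Write $Z:=Z(\lambda,\nu)$ and $V_t:=(v-tZv)(v-tZv)^{\mathsf H}$. For small $t>0$, uniformly in $(\lambda,\nu)$, one has $V_t\in\mathcal W$ and

$$F(V_t)-F(V^{\rm opt})\le(-2t+Ct^2)\|Zv\|^2.$$

So the first term is at least $\|Zv\|^2/C$.

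Since $\Gamma$ is bounded on the set considered, every constraint defining $\mathcal P$ is violated by at most $C\sqrt{\Gamma(\lambda)}$. Hoffman's bound and Step 3 give $\delta(\lambda)\le C\sqrt{\Gamma(\lambda)}$. This proves (G).

*Step 6: convergence of $V[k]$.* By (F), $V[k]$ minimizes $H+\lambda'^{\mathsf T}h$ for $\lambda':=\lambda[c(k)]+\beta h(V[k])$. Comparing with (15) at the projection of $\lambda'$ gives

$$\|V[k]-V^{\rm opt}\|\le\frac{4R\|h\|}\omega\,\delta(\lambda')\le C\big(\delta(\lambda[c(k)]+\beta h^{\rm opt})+\epsilon_k\big).$$

The stated rates follow, because $\sigma_k-\sigma_{c(k)}$ is bounded. □

### G. Proofs of Propositions 2 and 3

*Proposition 2.* Taking $E=0$ shows that $V^{\rm opt}:=vv^{\mathsf H}$ solves (P1). Normalize all voltage vectors to have first entry $v_0$.

Let $(v',u')$ be feasible for the nonconvex problem. Since $\Lambda\ne\emptyset$, its cost exceeds $p^{\rm opt}$ by at least $\frac m2\|u'-u^{\rm opt}\|^2$. For $v'$ near $v$, the inverse function theorem gives $\|v'-v\|\le C\|u'-u^{\rm opt}\|$. For $v'$ outside that neighborhood, compactness and uniqueness bound the excess cost away from zero. Hence the excess is always at least $\|v'-v\|^2/C$.

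Let $\Pi:=I-ve_0^{\mathsf T}/v_0$, where $e_0$ is the first unit vector, so that $\Pi v'=v'-v$. Take $E:=-\varepsilon\Pi^{\mathsf H}\Pi$ with $\varepsilon>0$ small. The perturbed nonconvex problem is still solved by $(v,u^{\rm opt})$. By hypothesis, the perturbed relaxation is then solved by $(V^{\rm opt},u^{\rm opt})$.

Step 1 of Appendix F provides a certificate $(\lambda,\nu)$ for the perturbed relaxation. Thus $Z(\lambda,\nu)\succeq\varepsilon\Pi^{\mathsf H}\Pi$ and $Z(\lambda,\nu)v=0$. This is a certificate of rank $N$ for (P1). Since $\Lambda$ is a single point, (C) holds. □

*Proposition 3.* By Step 1 of Appendix F, $\Lambda$ is nonempty and compact. Statement (b) implies (a) by Theorems 3 and 2(ii).

Suppose that (c) holds. The constraints $b$ involve only diagonal entries, so the graph of the off-diagonal entries of any certificate matrix $Z$ is the feeder tree. The following argument is standard; cf. [23]. A diagonal unitary similarity makes all line entries negative. By the Perron–Frobenius theorem, the smallest eigenvalue is then simple. Since $Z\succeq0$ is singular, it has rank $N$, and (b) holds.

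Suppose finally that (a) holds, and let $\lambda\in\Lambda$. By Theorem 2(ii) and (13), all supergradients at $\lambda$ vanish. So all minimizers of $H+\lambda^{\mathsf T}h$ have the same value of $h$.

Assume that the gradient of this function vanishes on a line $(i,j)$, with $j$ the endpoint farther from the substation. Write $V^{\rm opt}=XX^{\mathsf H}$. Multiply the rows of $X$ that belong to the subtree rooted at $j$ by a common unitary matrix on the right.

This preserves the diagonal of $V$ and its entries on all other lines, so it produces another minimizer. The unitary matrix can be chosen to make $V_{ji}$ equal to either of the two distinct values $\pm\sqrt{V_{ii}V_{jj}}$. Since $Y_{ji}\ne0$, the two choices give different values of $h_j$. This contradiction proves (c). □
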